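# THE RADIAL SPREAD OF THE NOISE DETERMINES THE COST OF SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising sampler can be built on Gaussian noise, on noise concentrated near a sphere, or on heavy tailed noise such as Student's $t$. We determine how this choice affects the number of denoiser evaluations needed for one sample. For rotation invariant noise in dimension $d$ whose norm has a smooth law with relative spread $\omega$, the optimal number is $\widetilde\Theta(\sqrt d+1/\omega)$. The law covers $1/d\le\omega\le1$, apart from logarithmic factors at both ends. The targets are arbitrary bounded distributions, and the denoisers have inverse polynomial mean square error. The upper bound uses posterior means alone, although these are no longer scores. Its main ingredient is a one sided inequality: along the probability flow, parts of the posterior can vanish abruptly but cannot appear abruptly. The lower bound allows adaptive requests for whole bands of noise levels. Gaussian noise lies at the threshold, since narrower noise is slower and wider noise is no faster.

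## 1 Introduction

Diffusion and flow models turn noise into data by calling a denoiser many times. The noise is a design choice. Flow matching permits general source distributions (Lipman et al., 2023), and Poisson flow and heavy tailed diffusion models replace the Gaussian by a Student law (Xu et al., 2023; Pandey et al., 2025).

Which property of the noise sets the number of calls? For Gaussian noise the answer is $\widetilde\Theta(\sqrt d)$, by the lower bound of Xun & Price (2026) and the samplers of Chen et al. (2026) and Wang & Zhang (2026). Anonymous (2026) proves a nearly linear lower bound for noise that flips an exact number of bits. That paper also introduces a radial budget, which charges a request for the range of distances it covers. It gives no sampler, and it leaves open how its budget relates to Euclidean denoising.

The obstacle is the upper bound. The optimal Gaussian samplers rely on the facts that the denoiser gives the score and that reverse diffusion is a sequence of further Gaussian observations. Both facts are lost when the radial law changes.

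Our main contribution is a *radial law* for the cost of sampling. It has three parts.

- **An optimal sampler for every smooth radial profile.** If the norm of the noise has relative spread $\omega$, then $\widetilde O(\sqrt d+1/\omega)$ evaluations suffice for every bounded target (Theorem 3). In particular, Student and Poisson flow models with at least polylogarithmically many degrees of freedom need only $\widetilde O(\sqrt d)$.

- **A Euclidean radial budget that saturates.** A request for a band of logarithmic width $b$ is charged $\min\{\omega+b,d^{-1/2}\}$. Successful sampling requires total charge $\widetilde\Omega(1)$ (Theorem 4).

- **Matching costs for evaluations and requests.** The two theorems determine the evaluation complexity of each such noise (Corollary 5). They also show that the radial budget is attained when a band comes with its posterior weighted average (Corollary 6).

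The lower bound adapts the hidden codebook argument of Xun & Price (2026) and Anonymous (2026). The sampler borrows weak diffusion, polynomial prediction, and covariance dependent steps from the two Gaussian papers. What is new is a proof that such steps are safe and few without Gaussian structure.

## 2 Model and Cost

Fix a dimension $d$ and a size parameter $N\ge d$, and put $\ell=\lceil\log^2N\rceil$. Tildes hide powers of $\ell$. The target $\mu$ is any law on $\{y\in\mathbb R^d:|y|\le N\}$. Let $Y\sim\mu$, and let $Z$ be independent rotation invariant noise with a known law.

**Definition 1 (Radial spread).** Write $|z|=\sqrt d\,e^{\omega\xi(z)}$. The noise has *radial spread* $\omega$ if:

1. $\mathbb P(|\xi(Z)|>\ell)\le e^{-\ell}$;
2. on $[-3\ell,3\ell]$, the variable $\xi(Z)$ has a density $e^{-F}$, where $F$ is holomorphic with $|F'|\le\ell^2$ within complex distance one of that interval.

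We assume throughout that
$$\ell^4/d\le\omega\le\ell^{-3}.\tag{1}$$
The following examples satisfy Definition 1 in this range. In each, $F$ is convex and $F'(\xi)$ is a constant multiple of $\xi(1+O(\omega|\xi|))$ on the stated domain.

| Noise | $\omega$ | $F'(\xi)$ |
|---|---|---|
| Sphere with lognormal radius | any | $\xi$ |
| Gaussian | $d^{-1/2}$ | $(e^{2\omega\xi}-1)/\omega$ |
| Student with $\nu$ degrees of freedom | $(1/d+1/\nu)^{1/2}$ | $\omega d\nu(e^{2\omega\xi}-1)/(\nu+de^{2\omega\xi})$ |

The denoiser at level $t>0$ is $D_t(v)=\mathbb E[Y\mid Y+tZ=v]$.

**Definition 2 (Accuracy).** A response family $\widehat D$ is $\varepsilon$ *accurate* if every $t>0$ satisfies
$$\mathbb E|\widehat D_t(Y+tZ)-D_t(Y+tZ)|^2\le\varepsilon^2.$$

The responses are fixed measurable functions and need not be continuous. An *evaluation* returns $\widehat D_t(v)$ for a chosen $(v,t)$. A *band request* of width $b\in[0,\infty]$ returns $\widehat D_t(v)$ at one point $v$, for all $\log t$ in a chosen interval of length $b$. Other computation is free.

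The task is to sample $Y+Z/N$ in total variation. For a target on $\{-1,+1\}^d$, taking signs then recovers $Y$ except with probability $e^{-\ell}$.

## 3 Matching Bounds for Radial Noise

In this section $c,C,d_0$ are positive absolute constants, $d\ge d_0$, and $Z$ has radial spread $\omega$.

**Theorem 3 (Sampler).** *Let $\varepsilon\le N^{-C}$. There is an algorithm that, for every target and every $\varepsilon$ accurate response family, samples $Y+Z/N$ with total variation error at most $1/N$. Its expected number of evaluations is at most*
$$\ell^C\big(\sqrt d+1/\omega\big).$$

**Theorem 4 (Euclidean radial budget).** *There is a distribution over targets on $\{-1,+1\}^d$ and $e^{-\ell/3}$ accurate response families with the following property. Suppose an adaptive algorithm makes band requests whose widths satisfy*
$$\sum_i\min\{\omega+b_i,\ d^{-1/2}\}\le c\,\ell^{-2}\tag{2}$$
*on every path. Then its total variation error is at least $0.9$ on a set of instances of probability at least $0.9$.*

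Let $Q^\star(Z)$ be the least worst case expected number of evaluations that guarantees error at most $0.1$.

**Corollary 5 (Radial law).** *For $e^{-\ell/3}\le\varepsilon\le N^{-C}$,*
$$Q^\star(Z)=\widetilde\Theta\big(\sqrt d+1/\omega\big).$$

*Proof.* Theorem 3 is the upper bound. Stopping an algorithm after ten times its expected cost adds at most $0.1$ to its error. Theorem 4 with $b_i=0$ then gives the lower bound. □

Anonymous (2026) points out that a list of shell means omits the posterior weights of the shells. Supplying their weighted average makes the budget tight. Let $Z$ have lognormal radius. For a band of width $b$ centered at $\log t$, put $T=te^{b\gamma/\ell}$ with $\gamma$ standard normal. This random level lies in the band with overwhelming probability. The *pooled denoiser* $\mathbb E[Y\mid Y+TZ=v]$ is the posterior average of $D_T(v)$.

**Corollary 6 (Pooled bands).** *Let $\omega+b\le\ell^{-3}$, and take $\varepsilon$ as in Corollary 5. Suppose each request of width $b$ also returns an $\varepsilon$ accurate pooled denoiser. Then the optimal number of requests is*
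$$\widetilde\Theta\Big(\sqrt d+\frac1{\omega+b}\Big).$$

*Proof.* The pooled denoiser belongs to lognormal noise of spread $(\omega^2+b^2/\ell^2)^{1/2}$, so Theorem 3 gives the upper bound. The hard targets of Appendix E do not depend on the noise. Equip them with the response rules for both noises. The two charges for a request add, and each is at most $\min\{\omega+b,d^{-1/2}\}$. □

## 4 Why Radial Spread Sets the Step Size

### 4.1 From curvature to one sided growth

Write the noise density as $e^{-V}$. Given an observation, each candidate $y$ determines a noise vector $Z_y$ and a gradient $S_y=\nabla V(Z_y)$. Let $g_y$ be this gradient minus its posterior mean. Up to a radial error of size $\widetilde O(1/\omega)$, moving toward a candidate $y'$ changes the log weight of $y$ at rate $g_y\cdot Z_{y'}$.

The log density of any mixture of noise translates has a Hessian bounded below. A short step along its gradient is therefore injective, and cannot increase total probability. Applying this observation to a suitably reweighted mixture bounds the positive part of $g_y\cdot S_{y'}$ (Lemma 9). Rotation invariance makes $S_{y'}$ parallel to $Z_{y'}$, so the bound controls the actual flow.

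### 4.2 From one sided growth to smooth trajectories

The bound has size $\widetilde O(\Phi)$, where $\Phi$ is roughly $\sqrt d+1/\omega$ plus the Frobenius norm of the posterior covariance of $S_y$. During a time of order $1/\Phi$, up to logarithms, no hidden component can become significant. A candidate that interacts strongly with the others must be losing weight, so it soon disappears. The remaining candidates generate an analytic flow, which polynomial collocation follows with few evaluations.

### 4.3 Counting steps and counting windows

Differentiating the log density twice along the paths of individual data points shows that $\Phi$ has time average $\widetilde O(\sqrt d+1/\omega)$ (Lemma 10). The sampler can estimate $\Phi$ from the denoiser (Lemma 11). Together these facts give Theorem 3.

For the lower bound, the log likelihood varies by $\widetilde O(d\omega)$ across typical noise vectors. One evaluation can therefore test only that many of the $\Theta(d)$ possible logarithmic codebook sizes. Fixing half of the target coordinates forces each query point to reveal its own noise radius, to relative precision $\widetilde O(d^{-1/2})$. This caps the value of both wide noise and wide bands.

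## 5 Related Work

Xun & Price (2026) introduced codebooks of hidden size and the coupling to a null oracle. They also gave a heuristic $d/\log d$ count for spherical noise. Anonymous (2026) proved that count on the Hamming cube and extended it to bands. Chen & Wang (2026) separated masked diffusion from Gaussian and uniform diffusion through the widths of their critical windows. Our fixed coordinates are related to the consistency tests of Kou & Wang (2026) and the noise level estimator of Helbling et al. (2026).

| Work | Noise | Lower bound | Upper bound |
|---|---|---|---|
| Xun & Price (2026) | Gaussian | $\widetilde\Omega(\sqrt d)$ | |
| Chen et al. (2026); Wang & Zhang (2026) | Gaussian | $\widetilde\Omega(\sqrt d)$ | $\widetilde O(\sqrt d)$ |
| Anonymous (2026) | Hamming shell | $\widetilde\Omega(d)$ | |
| This paper | radial spread $\omega$ | $\widetilde\Omega(\sqrt d+1/\omega)$ | $\widetilde O(\sqrt d+1/\omega)$ |

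*Evaluation bounds at sufficiently small inverse polynomial denoising error.*

Chen et al. (2026) and Wang & Zhang (2026) are the closest upper bounds. Our sampler follows their architecture, including a reference diffusion with exact marginals. The plan of deriving regularity over a block from its initial covariance appears in Chen et al. For Gaussian noise, both papers obtain the optimal dependence on denoising error, which we do not attempt.

Polynomial collocation was used for sampling by Lee et al. (2018) and Gatmiry et al. (2026). Changing variables along the gradient of a convex function is a standard transport argument (Cordero-Erausquin, 2002).

Guan et al. (2025) analyze Student flows under additional assumptions on the target. Zhou et al. (2026) study the iteration complexity of flow matching from non-Gaussian sources. We know of no earlier matching query bounds for non-Gaussian rotation invariant noise.

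## 6 Conclusion

For smooth rotation invariant noise, the spread of the radius determines the optimal number of evaluations up to logarithms. The nearly linear cost of fixed energy noise and the square root cost of Gaussian noise are two cases of one law.

The theorems do not cover Student noise with a bounded number of degrees of freedom, and the required accuracy exponent is large. We also leave open whether bands without the pooled estimate attain Corollary 6.

**AI use statement.** An AI system produced this manuscript, including its proofs.

**Reproducibility statement.** The appendices contain complete proofs. They have not been checked in a proof assistant.

## A Notation and Noise Conventions

Constants $c,C$ are absolute, and $d$ is sufficiently large. A quantity is *negligible* if it is at most $e^{-c\ell}$. It is then smaller than every fixed power of $1/N$. Set
$$M=\ell^2(\sqrt d+1/\omega),\qquad L=M^2/d,\qquad \zeta=e^{-\ell/3}.$$
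Condition (1) gives $d\ge\ell^7$ and $1\le L\le M=o(d)$.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. Define
$$P(z)=\chi_0(|z|/\sqrt d)\,\frac{d\,z}{|z|^2}.$$
By scaling, $|P|\le C\sqrt d$, $\|\nabla P\|\le C$, and $\|\nabla^2P\|\le C/\sqrt d$ in operator norm.

**Lemma 7 (Changing the noise).** *If two noise laws are within total variation $\delta$, their denoisers differ by at most $4N\delta$ in $L^1$ under either observation law.*

*Proof.* Let $p,p'$ be the observation densities with respect to a common measure. Take denoisers $D,D'$ bounded by $N$. Then $\int|pD-p'D'|\le2N\delta$ and $\int|p-p'|\le2\delta$. Apply the triangle inequality. □

**Lemma 8 (Smooth extension).** *The noise is within total variation $Ce^{-\ell}$ of a law with smooth density $e^{-V}$ and second moment at most $Cd$. The gradient $S=\nabla V$ has the following properties.*

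*(a) Everywhere, $S(z)=\beta(z)z$ with $0\le\beta\le C$, and*
$$|S|\le C\sqrt d,\quad |S-P|\le CM/\sqrt d,\quad \|\nabla S\|\le CL,\quad \|\nabla S\|_F\le CM,\quad |\operatorname{div}S|\le Cd.$$

*(b) If $|z|\ge\sqrt d/2$, then $S\cdot z=d+O(M)$ and $|S|^2-\operatorname{div}S=O(M)$.*

*(c) If $|\xi(z)|\le\ell+1$, then $\beta=1+O(\ell^{-2})$. Moreover, $V$ extends holomorphically to the complex ball of radius $L^{-1/2}$ about $z$, with Hessian norm at most $CL$.*

*Proof.* Some point of $[-\ell,\ell]$ has $|F|\le\log(4\ell)$, so $|F|\le C\ell^3$ on $[-3\ell,3\ell]$. Take a smooth cutoff $\chi$ at scale $\ell$, equal to one on $[-2\ell,2\ell]$ and zero outside $[-3\ell,3\ell]$. Put $\widetilde F=\chi F+(1-\chi)|\xi|$. Cauchy's estimate gives $|\widetilde F'|,|\widetilde F''|\le C\ell^2$. Where the cutoff varies, $e^{-\widetilde F}\le\max\{e^{-F},e^{-|\xi|}\}$.

Define
$$S=(1+\kappa)P,\qquad \kappa(z)=\widetilde F'(\xi(z))/(\omega d).$$
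This is the gradient of a radial function $V$. For $|z|\ge\sqrt d/2$, it satisfies $V=d\log|z|+\widetilde F(\xi(z))+\text{const}$. The cutoff $\chi_0$ only lowers the density near the origin. The total variation and moment claims follow.

We have $|\kappa|\le C\ell^2/(\omega d)\le CM/d$ and
$$\nabla S=(1+\kappa)\nabla P+P\nabla\kappa^{\mathsf T},\qquad |P||\nabla\kappa|\le C\ell^2/(\omega^2d)\le CL.$$
This proves (a). Part (b) follows from $|P|^2=d^2/|z|^2$ and $\operatorname{div}P=d(d-2)/|z|^2$.

In (c), $\beta=(1+\kappa)e^{-2\omega\xi}$, so the first claim follows from (1). Extend $V$ by replacing $|z|^2$ with $z\cdot z$. On the stated ball $\xi$ moves by $O(\ell^{-2})$, and the same Hessian calculation applies. □

In Appendices B–D we use the extended noise, and we project all responses onto the ball of radius $N$. By Lemma 7, their $L^1$ error is at most $\varepsilon$ plus a negligible term.

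## B Estimates for One Posterior

Let $X_\tau=e^\tau Y+Z$ have density $p_\tau$. Put
$$m_\tau(x)=\mathbb E[e^\tau Y\mid X_\tau=x]=e^\tau D_{e^{-\tau}}(e^{-\tau}x).$$
Differentiating expectations of test functions gives $\partial_\tau p_\tau=-\operatorname{div}(p_\tau m_\tau)$.

A *state* is a pair $(x,\tau)$ with $e^\tau\le2N$. Write $\pi(y)$ for its posterior density relative to $\mu$. Brackets and bars denote posterior averages. Define
$$Z_y=x-e^\tau y,\quad S_y=S(Z_y),\quad g_y=S_y-\bar S,\quad G=\langle gg^{\mathsf T}\rangle,\quad \Phi=M+\|G\|_F.$$
Then $m=x-\bar Z$, $\nabla m=\langle Zg^{\mathsf T}\rangle$, and $\Phi\le Cd$. By Lemma 8(a), the quantities $\log\pi(y),Z_y,S_y,\Phi,m$ are $N^C$ Lipschitz in the state. The second spatial derivatives of $m$ are bounded by $N^C$.

For a fixed candidate $y$, set
$$\Lambda(y)=\langle|g_y\cdot Z|\rangle,\qquad \Lambda^+(y)=\langle(g_y\cdot Z)_+\rangle,$$
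where the average is over a second candidate. Thus
$$g_y\cdot\bar Z=2\Lambda^+(y)-\Lambda(y),\qquad \langle\Lambda\rangle=2\langle\Lambda^+\rangle.\tag{3}$$

Call $y$ *exceptional* if $|\xi(Z_y)|>\ell+1$ or $\Lambda^+(y)>C_0\ell\Phi$, where $C_0$ is a large absolute constant. A state is *calm* if its exceptional candidates have posterior mass at most $\zeta$. At a calm state every $|Z_y|$ is at most $N^C$. Exceptional candidates therefore contribute negligibly to the averages below.

**Lemma 9 (One sided interaction bound).** *There is an absolute constant $a$ such that, for each $\tau\le\log N$, all states within distance $N^{-a}$ of $(X_\tau,\tau)$ are calm with probability at least $1-\zeta$.*

*Proof.* **A change of variables.** Condition on $Y=y$, and let $\sigma(t)=1/(1+e^{-t})$. Consider the weight $f\equiv1$ and the weights
$$f_{y'}(x)=\sigma\Big(\frac{P(Z_y)\cdot P(Z_{y'})-j}{\sqrt d}\Big),\qquad j\in\mathbb Z\cap[0,Cd].$$
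The bounds on $P$ give
$$|\nabla\log f|\le C,\qquad \|\nabla^2\log f\|_F\le C,\qquad |\Delta\log f|\le C\sqrt d.$$
Define $U(x)=\log\int f_{y'}(x)e^{-V(Z_{y'})}\mu(dy')$. Let $\lambda=\langle f\rangle$, and use a subscript $f$ for averages under $f\pi/\lambda$. With $T=S-\nabla\log f$,
$$\nabla U=-\bar T_f,\qquad \nabla^2U=\operatorname{Cov}_f(T)-\langle\nabla T\rangle_f\succeq-CL\,I.\tag{4}$$
Since $f\le1$, we have $\operatorname{Cov}_f(S)\preceq G/\lambda$. Hence $\|\nabla^2U\|_F\le C\Phi/\lambda$.

For $0<s\le c/M$, the map $x\mapsto x+s\nabla U(x)$ has symmetric Jacobian at least $I/2$, so it is injective. Therefore
$$\mathbb E\Big[e^{V(Z_y)-V(Z_y+s\nabla U)}\det(I+s\nabla^2U)\ \Big|\ Y=y\Big]\le1.$$
Apply Markov's inequality, Taylor's theorem, and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Except with probability $e^{-\ell}$,
$$S_y\cdot\bar T_f+\Delta U\le\ell/s+Cs(\Phi/\lambda)^2.\tag{5}$$

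Call $(x,y)$ *bad* if $|\xi(Z_y)|>\ell$, or if (5) fails for one of these weights and some dyadic $s\in[d^{-3},c/M]$. Bad pairs have probability at most $N^2e^{-\ell}$. With probability at least $1-\zeta$ over $x$, their posterior mass is at most $\zeta/2$. Fix such an $x$ and a candidate $y$ that is not bad.

**A bound for each weight.** Suppose $\lambda\ge1/d$. By (4) and Lemma 8(b),
$$\Delta U=\langle|T|^2-\operatorname{div}T\rangle_f-|\bar T_f|^2=-|\bar S_f|^2+O(M).$$
Choosing $s$ within a factor two of $c\lambda/\Phi$ in (5) gives
$$\lambda(S_y-\bar S_f)\cdot\bar S_f\le C\ell\Phi.\tag{6}$$
This also holds for $\lambda<1/d$, because its left side is then at most $C$.

For $f\equiv1$, inequality (6) reads $g_y\cdot\bar S\le C\ell\Phi$. It holds for every candidate that is not bad, and $\langle g\rangle=0$. Consequently
$$\langle|g\cdot\bar S|\rangle\le C\ell\Phi.\tag{7}$$

**Selecting the positive part.** Take $j=\lfloor|\bar S|^2\rfloor$ and set $q_{y'}=S_y\cdot S_{y'}-|\bar S|^2$. This differs from the numerator in $f_{y'}$ by $O(M)$. Since $t_+\le t\sigma(t/\sqrt d)+\sqrt d$, we get $\langle q_+\rangle\le\langle qf\rangle+CM$. Moreover,
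$$\langle qf\rangle=\lambda(S_y-\bar S_f)\cdot\bar S_f+\lambda|\bar g_f|^2+2\langle f\,g\cdot\bar S\rangle.$$
The middle term is at most $\|G\|$ by Jensen's inequality. The other terms are bounded by (6) and (7). Because $g_y\cdot S_{y'}=q_{y'}-g_{y'}\cdot\bar S$, it follows that
$$\langle(g_y\cdot S)_+\rangle\le C\ell\Phi.$$
Off the bad set, $Z_{y'}=S_{y'}/\beta$ with $\beta\ge1/2$. Hence $\Lambda^+(y)\le C\ell\Phi$.

The definition of calmness leaves slack in each of these bounds. The polynomial Lipschitz estimates extend them to a neighborhood of radius $N^{-a}$. □

**Lemma 10 (Total curvature).** *For $\tau_0<\tau_1\le\log N$,*
$$\int_{\tau_0}^{\tau_1}\mathbb E\,\Phi(X_\tau,\tau)^2\,d\tau\le CM^2(1+\tau_1-\tau_0).$$

*Proof.* Let $(Y',Z')$ have the law of $(Y,Z)$. Work at the state $(e^\tau Y'+Z',\tau)$, and put $\psi(\tau)=\log p_\tau(e^\tau Y'+Z')$ and $B_y=Z_y-Z'$. Then $\dot Z_y=\dot B_y=B_y$, so
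$$\psi'=-\langle S\cdot B\rangle,\qquad \psi''=\operatorname{Var}_\pi(S\cdot B)-\langle B^{\mathsf T}\nabla S\,B\rangle+\psi'.$$
Averaged over the observation, a posterior draw of $Z_y$ has the law of $Z$. Thus $\mathbb E\langle|B|^2\rangle\le Cd$ and $\mathbb E|\psi'|\le Cd$. Integration gives
$$\int\mathbb E\operatorname{Var}_\pi(S\cdot B)\,d\tau\le CM^2(1+\tau_1-\tau_0).$$
Lemma 8 also gives $\mathbb E\operatorname{Var}_\pi(S_y\cdot Z_y)\le CM^2$. The same integral bound therefore holds for $\operatorname{Var}_\pi(S_y\cdot Z')=Z'^{\mathsf T}GZ'$.

Finally, $S(Z')=\beta Z'$ with $0\le\beta\le C$, and $Z'$ is itself a posterior draw given the observation. Hence
$$C\,\mathbb E\,Z'^{\mathsf T}GZ'\ge\mathbb E\,S(Z')^{\mathsf T}GS(Z')\ge\mathbb E\|G\|_F^2.\qquad\square$$

**Lemma 11 (Reading $\Phi$ from the denoiser).** *At a calm state, let $e$ be a unit vector and put $\Pi=I-ee^{\mathsf T}$. If $|\Pi\bar Z|\le1$, then*
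$$\Phi\asymp M+\|\Pi\nabla m\|_F+|e^{\mathsf T}\nabla m\,e|.$$

*Proof.* For nonexceptional $y$, write $Z_y=(1+\alpha_y)S_y$. Otherwise put $\alpha_y=0$. Then $|\alpha|\le C\ell^{-2}$. With $n=\langle\alpha g\rangle$, up to negligible terms,
$$\nabla m=G+\langle\alpha gg^{\mathsf T}\rangle+\bar Sn^{\mathsf T},\qquad \bar Z=(1+\bar\alpha)\bar S+n.$$
Both $\|\langle\alpha gg^{\mathsf T}\rangle\|_F$ and $|n|^2$ are at most $C\ell^{-2}\|G\|_F$. So $\nabla m$ equals $G+\bar Zn^{\mathsf T}/(1+\bar\alpha)$ up to Frobenius error $o(\Phi)$.

By (3) and calmness, $|\bar Z\cdot n|\le C\ell^{-2}\langle\Lambda\rangle\le C\Phi/\ell$. Together with $|\Pi\bar Z|\le1$, this shows that the rank one term contributes $o(\Phi)$ to both quantities in the statement. Symmetry gives $\|G\|_F^2\le2\|\Pi G\|_F^2+(e^{\mathsf T}Ge)^2$, which finishes the proof. □

## C Regularity Along a Path

For $r\le1/M$, call a calm state *$r$ regular* if there is a set $\mathcal C$, with negligible posterior complement, on which
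$$|\xi(Z_y)|\le\ell+1,\qquad \Lambda(y)\le1/r.$$
We call $\mathcal C$ its *core*. Every calm state is $c/d$ regular, since $\Lambda\le Cd$.

**Lemma 12 (Stability and smoothing).** *Let $(x_u,u)$, for $\tau\le u\le\tau+h$, be a $C^1$ path of calm states with $|\dot x_u-m_u(x_u)|\le1$. Suppose $h\ell\Phi_\tau\le c_1$, where $c_1$ is a small absolute constant. Then:*

*(a) $\Phi_u\le4\Phi_\tau$ throughout.*

*(b) A set of negligible posterior mass at one time has negligible mass at all later times.*

*(c) The state at each time $u>\tau$ is $(u-\tau)/(5\ell)$ regular.*

*Proof.* Let $E_u$ be the exceptional set at time $u$. We have $\dot Z_y=Z_y-\bar Z+v_u$ with $|v_u|\le1$. For $y\notin E_u$, Lemma 8(b) gives
$$\partial_u\log\pi_u(y)=-S_y\cdot\dot Z_y+\langle S\cdot\dot Z\rangle=g_y\cdot\bar Z+O(M).$$
By (3), there is $H=N^C$ such that every $y$ satisfies
$$\partial_u\log\pi_u(y)\le-\Lambda_u(y)+C\ell\Phi_u+H\mathbf 1_{E_u}(y).\tag{8}$$
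As long as $\Phi\le5\Phi_\tau$, the integral of $C\ell\Phi$ is at most $1/2$. Grönwall's inequality then gives, for $u\le u'$,
$$\pi_{u'}\le2\pi_u+\mathcal E,\qquad \mathcal E=2H\int_\tau^{\tau+h}\pi_w\mathbf 1_{E_w}\,dw,\qquad \int\mathcal E\,d\mu\le2H\zeta.\tag{9}$$

Suppose $y$ is nonexceptional at some time. Since $|\bar Z|\le2\sqrt d$, it has $|Z_y|\le3\sqrt d$ throughout. Its total changes satisfy
$$|Z_y(u')-Z_y(u)|\le Ch\sqrt d,\qquad |S_y(u')-S_y(u)|\le CLh\sqrt d\le CM/\sqrt d.\tag{10}$$
All other candidates have negligible mass at every time.

Bound $G_u$ by the second moment of $S_y(u)$ about $\bar S_\tau$. Equations (9) and (10) give
$$\|G_u\|_F\le4\|G_\tau\|_F+CM^2/d\le4\|G_\tau\|_F+M.$$
Thus $\Phi_u\le4\Phi_\tau$, and continuity shows that the provisional bound never fails. This proves (a), and (9) proves (b).

It suffices to prove (c) at $T=\tau+h$. Discard $E_T$, the set where $\mathcal E>\sqrt\zeta\,\pi_T$, and the set where $\pi_T<\zeta\pi_\tau$. Their total mass under $\pi_T$ is negligible.

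For a remaining $y$, inequality (9) gives $\pi_T(y)\le3\pi_u(y)$ for all $u$. The definition of $\mathcal E$ then gives $H\int\mathbf 1_{E_u}(y)\,du\le1$. Integrating (8),
$$\int_\tau^T\Lambda_u(y)\,du\le\log(1/\zeta)+2\le\ell.$$
Choose $u$ with $\Lambda_u(y)\le\ell/h$.

By Jensen's inequality, $\Lambda_T(y)$ is at most the average of $|(S_y-S_{y''})\cdot Z_{y'}|$ over independent $y',y''\sim\pi_T$. By (10), evaluating this integrand at time $u$ changes the average by $O(M)$. Applying (9) to both draws, and then (3), yields
$$\Lambda_T(y)\le4\Lambda_u(y)+4\langle\Lambda_u\rangle_u+CM\le4\ell/h+C\ell\Phi_\tau\le5\ell/h.\qquad\square$$

**Lemma 13 (The core flow is analytic).** *Let $(x_0,\tau)$ be $r$ regular, and let $m^{\mathcal C}$ be the denoiser of $\mu$ restricted to its core. On $\mathbb C^d$ define*
$$\|w\|_*=\max\Big\{\sqrt L\,|w|,\ \sup_{y\in\mathcal C}|g_y\cdot w|\Big\},$$
*so that $|w|\le\|w\|_*\le C\sqrt d\,|w|$. Then*
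$$\mathcal F(w,s)=m^{\mathcal C}_{\tau+s}(e^sx_0+w)-e^sx_0$$
*extends holomorphically to $\|w\|_*\le c$, $|s|\le cr$. There its size and its Lipschitz constant in $w$, measured in $\|\cdot\|_*$, are at most $C/r$.*

*Proof.* All posterior quantities refer to the initial state. The new noise vector of $y$ is $e^sZ_y+w$, which lies within $O(c)/\sqrt L$ of $Z_y$. For $y\in\mathcal C$, Lemma 8(b) and (c) give
$$V(e^sZ_y+w)-V(Z_y)=(e^s-1)d+\bar S\cdot w+O(c).$$
The first two terms do not depend on $y$. For small $c$, the normalizing integral therefore cannot vanish. The new core posterior is $f\pi$ for a holomorphic $f$ with $|f|\le2$.

Now $\mathcal F=-e^s\langle\mathbf 1_{\mathcal C}fZ\rangle$. Hence $|g_y\cdot\mathcal F|\le3\Lambda(y)\le3/r$ on the core, and $\sqrt L|\mathcal F|\le CM\le C/r$. Halving $c$ and applying Cauchy's estimate gives the Lipschitz bound. □

## D Proof of Theorem 3

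Let $\theta=N^{-A}$ for a large absolute constant $A$, and assume $\varepsilon\le\theta^{28}$. The notation $O^*(\cdot)$ hides a factor $N^C$ with $C$ independent of $A$. The letter $\gamma$ denotes a fresh standard Gaussian vector. Set
$$\tau_1=\log N,\qquad \tau_0=\tau_1-\lceil5\log N\rceil,\qquad \eta=\theta^8.$$

### D.1 A reference path and accurate evaluations

From now on, $X$ denotes the solution of
$$dX_u=\big(m_u+\tfrac12\eta^2\nabla\log p_u\big)(X_u)\,du+\eta\,dW_u,\qquad X_{\tau_0}\sim p_{\tau_0}.\tag{11}$$
The drift is bounded and Lipschitz. By the Fokker–Planck equation, $X_u\sim p_u$ for every $u$. The algorithm never evaluates the score term.

Let $\widehat m$ be the rescaled response. Define
$$\operatorname{Eval}(x,u)=\tfrac12\big[\widehat m_{u'}(x+\theta^6\gamma)+\widehat m_{u'}(x-\theta^6\gamma)\big],$$
where $u'$ rounds $u$ down to a grid of mesh $\theta^{12}$ starting at $\tau_0$.

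There is a path event $\Omega$ of probability $1-O^*(\theta)$ on which the following hold for all $u\in[\tau_0,\tau_1]$.

1. $|W_u|\le N^2$.
2. Every state $(x,u)$ with $|x-X_u|\le\theta$ is calm.
3. For each $x$ with $|x-X_u|\le\theta^7$, we have $\operatorname{Eval}(x,u)=m_u(x)+O^*(\theta^{12})$ with probability $1-O(\theta)$ over $\gamma$.

The first property is a Gaussian tail bound, and it implies $|X_u-X_{u'}|=O^*(\theta^8)$. The second then follows from Lemma 9 and a union bound over the grid.

For the third, let $\mathcal B_{u'}=\{|\widehat m_{u'}-m_{u'}|>\theta^{12}\}$. This set has $p_{u'}$ mass at most $\theta^{15}$. Since $\log p_{u'}$ is $C\sqrt d$ Lipschitz, the density of $X_{u'}+\theta^6\gamma$ is at most $2p_{u'}$. Markov's inequality and a union bound show that, except on paths of probability $O^*(\theta^2)$, every grid time satisfies
$$\mathbb P_\gamma(X_{u'}+\theta^6\gamma\in\mathcal B_{u'})\le\theta.$$
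Moving the center by $2\theta^7$ changes this probability by $O(\theta)$. The symmetric average cancels the linear Taylor term of $m$, which gives property 3.

On $\Omega$, the curve $\widetilde X=X-\eta W$ is $C^1$ and stays within $O^*(\theta^8)$ of $X$. It satisfies the path hypotheses of Lemma 12.

### D.2 The algorithm

Start at time $\tau_0$ from a draw of $Z$. Advance through blocks, each divided into steps. At time $\tau_1$, divide the position by $N$ and return it.

**Choosing a block.** At $(x,\tau)$, take a unit vector $e$ parallel to $x-\operatorname{Eval}(x,\tau)$. Approximate products $\nabla m\,v$ by
$$\theta^{-8}\big[\operatorname{Eval}(x+\theta^8v,\tau)-\operatorname{Eval}(x,\tau)\big].$$
Use $v=e$ to estimate $e^{\mathsf T}\nabla m\,e$. Estimate $\|\Pi\nabla m\|_F^2$ by averaging $|\Pi\nabla m\,\gamma|^2$ over $\ell$ probes. Let $\widehat\Phi$ be the resulting estimate of the expression in Lemma 11, capped at $Cd$.

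Take the block length $h$ to be $c_2/(\ell\widehat\Phi)$, rounded down to a multiple of $d^{-2}$, where $c_2$ is a small constant. Shorten the last block to end at $\tau_1$. Place step boundaries at
$$\tau+h(1+\ell^{-3})^{-j},\qquad j=0,1,\dots,$$
stopping when the offset from $\tau$ is at most $d^{-2}$. A block has at most $\ell^4$ steps, and every step has length at least $d^{-3}$.

**Taking a step.** Suppose the step starts at $(x,u)$ and has length $\delta$. Put $K=6^{12}$ and $k=\lceil2\log(1/\theta)/\log K\rceil$. Draw a vector polynomial $\phi$ of degree at most $k$, with independent standard Gaussian coefficients in the orthonormal Legendre basis of $L^2[0,\delta]$.

On an interval $[0,\delta']$, update a polynomial path $q$ by
$$q(s)\leftarrow x+\int_0^s\Big(\mathcal I\big[\operatorname{Eval}(q(\cdot),u+\cdot)\big]+\eta\phi\Big),\tag{12}$$
where $\mathcal I$ interpolates at $6k+1$ Chebyshev nodes of $[0,\delta']$. Begin with $q\equiv x$. For each of $\delta'=2^{-\ell}\delta,2^{1-\ell}\delta,\dots,\delta$ in turn, apply (12) $\ell$ times. Return $q(\delta)+\theta^9\gamma$. This uses $O(\ell^3)$ evaluations.

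### D.3 Accuracy of one step

Consider a *reference run* that chooses blocks by the same rule but takes its positions from $X$. Its auxiliary randomness is independent of $X$. At every step, also run (12), with $\phi$ determined by
$$\int_0^\delta\varphi(s)\phi(s)\,ds=\int_0^\delta\varphi(s)\,dW_{u+s}\tag{13}$$
for all scalar polynomials $\varphi$ of degree at most $k$. Given the past, this $\phi$ has the law that the algorithm requires.

There are at most $N^C$ evaluations. Except with probability $O^*(\theta)$, the event $\Omega$ holds and every call to $\operatorname{Eval}$ within $\theta^7$ of the path succeeds. The difference quotients then have error $O^*(\theta^4)$. By Bernstein's inequality and Lemma 11, every block also has $\widehat\Phi\asymp\Phi$, up to a further negligible failure probability. Call such a run *successful*.

Choose $c_2$ so that every block of a successful run has $h\ell\Phi_\tau\le c_1/4$ along $\widetilde X$.

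**Lemma 14 (One step).** *In a successful run, every step satisfies $|q(\delta)-X_{u+\delta}|=O^*(\theta^{10})$.*

*Proof.* The state $(\widetilde X_u,u)$ is $r$ regular for some $r$ with $\delta\le5r/\ell^2$. For the first step of a block, take $r=c/d$. For the other steps, use Lemma 12(c). Apply Lemma 13 at this state. By Lemma 12(b), $m-m^{\mathcal C}$ is negligible within distance $\theta$ of $X$ throughout the step.

**Replacing Brownian motion by a polynomial.** Let $x^0$ and $x^\phi$ start at $X_u$ and solve
$$\dot x^0=m^{\mathcal C}_{u+s}(x^0),\qquad \dot x^\phi=m^{\mathcal C}_{u+s}(x^\phi)+\eta\phi.$$
Integration by parts in (13) gives $\phi=O^*(1)$ on $[0,\delta]$. Bernstein's polynomial growth inequality then gives $|\eta\phi|\le O^*(\eta K^{2k})=O^*(\theta^4)$ on the disc $|s|\le K\delta$. Since $K\delta/r=o(1)$, Picard iteration in the domain of Lemma 13 shows that both solutions are holomorphic and $O^*(1)$ on this disc.

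Let $\Gamma(s)$ be the derivative, along $x^0$, of the core flow from time $s$ to time $\delta$. It solves a linear equation whose coefficient has norm at most $C/r$ with respect to $\|\cdot\|_*$. It is therefore also holomorphic and $O^*(1)$ on the disc.

On $[0,\delta]$, Grönwall's inequality in $\|\cdot\|_*$ keeps both $X_{u+s}$ and $x^\phi(s)$ within $O^*(\eta)$ of $x^0(s)$. The score term in (11) is $O^*(\eta^2)$. Linearizing about $x^0$ gives
$$X_{u+\delta}-x^\phi(\delta)=\eta\int_0^\delta\Gamma(s)\big(dW_{u+s}-\phi(s)\,ds\big)+O^*(\eta^2).$$
By (13), the degree $k$ Taylor polynomial of $\Gamma$ contributes zero. Its remainder, and the derivative of the remainder, are $O^*(K^{-k})=O^*(\theta^2)$ on $[0,\delta]$. Integration by parts now gives
$$|X_{u+\delta}-x^\phi(\delta)|=O^*(\theta^{10}).$$

**Computing the polynomially forced path.** Put $E=\sup_{[0,\delta']}\|q-x^\phi\|_*$. If $E\le\theta^9$, all points supplied to $\operatorname{Eval}$ in (12) lie within $\theta^7$ of $X$.

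The function $m^{\mathcal C}_{u+s}(x^\phi(s))$ is holomorphic and $O^*(1)$ on the disc. Its interpolation error is thus $O^*(K^{-6k})=O^*(\theta^{12})$. The Lebesgue constant of $\mathcal I$ is at most $\ell$. One update therefore replaces $E$ by at most
$$C\ell(\delta/r)E+O^*(\theta^{12})\le E/2+O^*(\theta^{12}).$$
After $\ell$ updates, $E=O^*(\theta^{12})$.

The supremum of a polynomial of degree $6k+1$ grows by at most $6^{6k+1}=O(1/\theta)$ when its interval is doubled. Apply this to $q$ minus the Taylor polynomial of $x^\phi$ of that degree. The error on the next interval is $O^*(\theta^{11})\le\theta^9$. The error on the first interval is negligible, so induction proves the claim. □

### D.4 Total error and total cost

Fix a history at the start of a step. Adding $sv/\delta$ to $X_{u+s}$ changes its drift by $O^*(|v|)$. By Girsanov's theorem, the conditional laws of $X_{u+\delta}$ and $X_{u+\delta}+v$ are within total variation $O^*(|v|/\eta)$. Adding $\theta^9\gamma$ to $X_{u+\delta}$ therefore changes its law by $O^*(\theta)$. Two Gaussians of scale $\theta^9$ whose centers satisfy Lemma 14 are also $O^*(\theta)$ apart.

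Hence the algorithm's transition and the exact transition differ by at most $O^*(\theta)$ plus the conditional probability of an unsuccessful run. Average this bound over reference histories and sum over the $N^C$ possible steps. From a common initial law, the two runs, including their meshes, can be coupled to agree except with probability $O^*(\theta)$.

Starting from $Z$ instead of $p_{\tau_0}$ costs at most $C\sqrt d\,Ne^{\tau_0}\le N^{-2}$ in total variation. Moreover, the density of $Z$ is at most $2p_{\tau_0}$, so this change at most doubles the expected cost. For large $A$, the total error is at most $1/N$.

It remains to count blocks in a successful run. Let $\Phi_i$ be the value of $\Phi$ along $\widetilde X$ at the start of block $i$. Lemma 12(a) applies from any time $u$ in this block to its end, so $\Phi_{i+1}\le4\Phi_u$. Every block except the last therefore satisfies
$$\int_{\text{block }i}\Phi_u\,du\ge\frac c\ell\,\frac{\Phi_{i+1}}{\Phi_i}\ge\frac c\ell\Big(1+\log\frac{\Phi_{i+1}}{\Phi_i}\Big).$$
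The logarithms telescope, and $1\le\Phi\le Cd$. Thus the number of blocks is at most $C\ell\int\Phi_u\,du+C\log d$.

By Lemma 10 and Cauchy–Schwarz, its expectation is $O(\ell M\log N)$. Unsuccessful runs and coupling failures contribute $O^*(\theta)$. Each block uses $O(\ell^7)$ evaluations, which proves Theorem 3. □

## E Proof of Theorem 4

This appendix uses the original noise law.

**Targets.** Put $d_1=\lfloor d/2\rfloor$. Let $\mathcal U$ be uniform on the sign vectors whose first $d_1$ coordinates equal $+1$. Draw $j$ uniformly from $\{1,\dots,\lfloor d/4\rfloor\}$. The target is the empirical law of a codebook of $n=2^j$ independent draws from $\mathcal U$.

**Responses.** Partition the $\log t$ axis into cells $[i\omega,(i+1)\omega)$. Write $w'$ for the first $d_1$ coordinates of $w$. Let $\mathcal T_i$ consist of the vectors $w$ satisfying
$$\Big|\log\frac{|w|}{\sqrt d}-i\omega\Big|\le(\ell+1)\omega,\qquad \Big|\log\frac{|w|}{\sqrt d}-\log\frac{|w'|}{\sqrt{d_1}}\Big|\le\frac\ell{\sqrt d}.\tag{14}$$
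For $\log t$ in cell $i$, Definition 1 and concentration on the sphere give $\mathbb P(tZ\notin\mathcal T_i)\le2e^{-\ell}$.

Given $(v,t)$, weight each $y$ by the density of $tZ$ at $v-y$, restricted to $\mathcal T_i$. Let $D^1_t(v)$ be the weighted codebook mean. Let $D^0_t(v)$ be the weighted mean under $\mathcal U$, or zero if all weights vanish. Return $D^1_t(v)$ if the codebook has positive weight and $|D^1_t(v)-D^0_t(v)|>e^{-\ell}$. Otherwise return the *null response* $D^0_t(v)$.

For noise conditioned on $\mathcal T_i$, this response is almost surely within $e^{-\ell}$ of the exact denoiser. By Lemma 7 and boundedness, its mean square error under the original noise is at most $CN^2e^{-\ell}\le e^{-2\ell/3}$. This holds for every codebook.

**The window of one cell.** Fix $v$ and $i$. Put $\mathcal A=\{y:v-y\in\mathcal T_i\}$ and $q=\mathcal U(\mathcal A)$.

The vector $(v-y)'$ is the same for all candidates. By (14), $\log|v-y|$ therefore varies by at most $4\ell\min\{\omega,d^{-1/2}\}$ over candidates in $\mathcal A$. The log noise density has slope at most $d+\ell^2/\omega\le2d$ in absolute value, as a function of the log radius. So the log weights vary by at most
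$$\Delta=8\ell d\min\{\omega,d^{-1/2}\}.$$

If $nq\le e^{-\ell}$, the codebook misses $\mathcal A$ except with probability $e^{-\ell}$. All responses in the cell are then null.

If $nq\ge e^{2\Delta+6\ell}$, the codebook has $n'\ge nq/2$ words in $\mathcal A$, except with negligible probability. Condition on $n'$ and scale the weights into $[1,e^\Delta]$. The weighted sum of the vectors $Y_k-D^0_t(v)$ has independent centered terms. Thus
$$\mathbb E|D^1_t(v)-D^0_t(v)|^2\le4de^{2\Delta}/n'\le8de^{-6\ell}.$$
Within the cell, both means are $N^C$ Lipschitz in $\log t$. Apply Chebyshev's inequality at threshold $e^{-\ell}/2$ on a net of $\lceil e^{2\ell}\rceil$ levels. Again all responses in the cell are null, except with negligible probability.

Only $O(\Delta+\ell)=O(\Delta)$ values of $j$ escape these two cases.

**The coverage of one request.** A band of width $b$ meets at most $2+b/\omega$ cells. By (14), at most $C\ell(1+1/(\omega\sqrt d))$ cells have $q>0$ at a given $v$. The request therefore covers at most
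$$C\Delta\min\Big\{2+\frac b\omega,\ \ell\Big(1+\frac1{\omega\sqrt d}\Big)\Big\}\le C\ell^2d\min\{\omega+b,d^{-1/2}\}$$
values of $j$. For every other value, the whole response is null except with negligible probability.

**Adaptive requests.** Run the algorithm with null responses. This run is independent of $j$ and the codebook. By (2), it makes at most $d$ requests. For small $c$, they cover at most a $10^{-3}$ fraction of the possible values of $j$.

Using the same random seed, the real run agrees with the null run unless one of these requests has a nonnull real response. That event has probability at most $10^{-3}+o(1)$.

The sign vector of the null output belongs to the codebook with probability at most $2^{-d/4}$. The real output therefore has this property with average probability at most $0.002$. By Markov's inequality, its probability is at most $0.02$ on at least $0.9$ of the instances. In contrast, the sign vector of $Y+Z/N$ belongs to the codebook with probability at least $1-e^{-\ell}$. The total variation error on these instances exceeds $0.9$. □
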